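# The Price of Strategy-Proofness in Capacity Planning with Lottery Tie-Breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clearinghouse that uses reported preferences to decide where to add school seats gives students a reason to misreport. We determine what it costs to remove this incentive completely. There are $n$ students, a fixed number of schools, and at most $K$ priority groups per school. Ties are broken by an exogenous uniform lottery that is independent across students. We construct a randomized mechanism that is exactly strategy-proof, in the sense of stochastic dominance, and always returns a matching that is stable in the expanded market under the realized lottery. It exceeds the budget by $\tilde O(n^{3/4}K^{1/4})$ seats, and at every preference profile its expected total rank exceeds the optimum by at most the same amount. When the objective is the number of unassigned students, this guarantee holds without exceeding the budget. For $3\le K\le n$, and already with four schools, no strategy-proof stable mechanism improves both bounds by more than a logarithmic factor. The construction correlates capacities with the lottery so that each student's influence on her own admission chances cancels. The loss becomes linear if capacities ignore the lottery or if the whole lottery is published before students apply.

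## 1. Introduction

School districts value the Deferred Acceptance algorithm (DA) for two reasons. Its outcome is stable, so every rejection can be justified by priorities and lottery numbers. It is also strategy-proof, so families can safely list schools in their true order. Both guarantees assume that capacities are set independently of the applications.

Bobbio et al. (2021) showed that much can be gained by dropping this assumption. Motivated by the shortage of seats in Chile, they placed a budget of extra seats after observing the applications, and found that one well-placed seat can benefit several students. They also showed that the optimal policy can be manipulated, since a student can attract a seat to her favorite school by making her rejection look costly. Their response was that the policy is strategy-proof in the large. That guarantee is approximate, and it assumes that the other reports are independent draws from a common distribution.

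This leaves open whether the gains from capacity planning are compatible with the exact guarantees of DA. The usual way to obtain exact incentives is to offer each student a menu computed without her report. Stability appears to forbid this, because it requires all students to face the same admission cutoffs.

In this paper, we show that the tie-breaking lottery resolves the conflict. All students can face the same cutoffs in every realization, while each of them faces a distribution of opportunities that she cannot affect. We also determine how many seats this costs.

### 1.1. Contributions

We say that a stable mechanism has *error* $\Delta$ if it adds at most $\Delta$ seats per school beyond a feasible expansion and its expected cost exceeds the optimum by at most $\Delta$. Each student's cost lies in $[0,1]$, so error $n$ is trivial.

**An exactly strategy-proof mechanism.** With $m$ schools and $K$ priority groups, we obtain error $O(m^{9/4}K^{1/4}(n\log n)^{3/4})$ (Theorem 1). The result allows arbitrary preferences, arbitrary constraints on the expansion, and any additive cost that agrees with the students' lists. It covers single and multiple tie-breaking. The mechanism takes the lottery as an input and does not alter it.

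**A matching lower bound.** For $3\le K\le n$, there are markets with four schools in which every strategy-proof mechanism has error $\Omega(n^{3/4}(K/\log n)^{1/4})$ (Theorem 2). This holds both for total rank and for the number of unassigned students. Thus, with a fixed number $m\ge4$ of schools and five priority groups, as in Chile, the optimal worst-case error is $n^{3/4}$ up to logarithmic factors.

**Design implications.** When the goal is to assign as many students as possible, the budget can be met exactly (Corollary 1). For fixed $K$, the same error is also compatible with monotonicity: averaged over the other students' lottery numbers, a better priority never hurts (Proposition 2). In contrast, each of three practices can force linear error: publishing the whole lottery in advance, setting capacities without looking at it, and always returning the student-optimal matching for the chosen capacities (Proposition 1).

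Our results concern markets with many students per school. We make no claim about running time, and we have not optimized constants.

### 1.2. Organization

Section 2 reviews the literature. Section 3 presents the model and the two theorems. Section 4 constructs the mechanism, and Section 5 describes the lower bound. Section 6 discusses further properties, and Section 7 concludes. Proofs are in the Appendix.

## 2. Related Work

**Capacity expansion.** Our model is that of Bobbio et al. (2021), with the lottery made explicit. Bobbio et al. (2022) and Chen and Csáji (2023) studied its complexity and that of its variants. Afacan et al. (2024) and Kumano and Kurino (2022) studied efficient matchings under adjustable capacities, and the former also found a conflict with strategy-proofness. Nguyen (2026) gave conditions on flexible supply that make truthful reporting optimal for a given cardinal utility, in a model without priorities. Sun and Yokoo (2026) learned strategy-proof menus under a global capacity slack, while allowing justified envy. We are not aware of an earlier capacity planning mechanism that is exactly strategy-proof, always stable under the realized lottery, and asymptotically optimal.

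**Incentives in large markets.** Azevedo and Budish (2019) introduced strategy-proofness in the large. Closest to our method, Kannan et al. (2015) used differentially private cutoffs to obtain approximate truthfulness at every profile. We use the exponential mechanism of McSherry and Talwar (2007) for the same purpose, with a score inspired by inverse sensitivity (Asi and Duchi 2020, Fang et al. 2022). Nissim et al. (2012) made private mechanisms exactly truthful by mixing in a mechanism that punishes lies, and Hashimoto (2018) approximated large-market mechanisms by exactly incentive compatible ones. Neither construction addresses stability. Goldberg and Hartline (2003) showed that exact truthfulness and exact envy-freeness conflict with near-optimality in auctions. Our lower bound uses a differentiation identity familiar from fingerprinting arguments (Dwork et al. 2015).

**School choice with ties.** Erdil and Ergin (2008) and Abdulkadiroğlu et al. (2009) showed that tie-breaking causes losses that strategy-proof mechanisms cannot recover at fixed capacities. Ashlagi and Shi (2014) and Aziz et al. (2026) improved outcomes by redesigning the lottery. We keep the lottery and let capacities respond to it.

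## 3. Model

### 3.1. Stable Matching Problem

Let $\mathcal S$ be a set of $n\ge2$ students and $\mathcal C$ a set of $m$ schools with capacities $q\in\mathbb Z_+^{\mathcal C}$. Each student reports a strictly ordered list of acceptable schools, possibly empty. We write $P$ for the profile of lists, and $P^s$ for the profile in which the list of $s$ is replaced by the empty list.

At school $c$, student $s$ belongs to a known priority group $g_{s,c}\in\{0,\dots,K-1\}$, where $K\le n$. She also receives a lottery number $\ell_{s,c}$, uniform on $(0,1)$. The vectors $\ell_s=(\ell_{s,c})_c$ have known distributions and are independent of each other and of the lists. The coordinates of one vector may be dependent. School $c$ prefers students with a lower *score* $y_{s,c}=g_{s,c}+\ell_{s,c}$. We disregard the null event that two scores at a school coincide.

A matching $\mu$ assigns each student to a school on her list or to $\emptyset$, within capacities. It is *stable* if, whenever $s$ prefers $c$ to $\mu(s)$, school $c$ is full and prefers all its students to $s$. We use the following classical facts about student-proposing DA. The first four also hold when schools find some students unacceptable.

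- (D1) It returns the stable matching that all students like best (Gale and Shapley 1962).
- (D2) No student gains by misreporting (Dubins and Freedman 1981, Roth 1982).
- (D3) Each school admits the same number of students in all stable matchings (Roth 1986).
- (D4) Adding seats makes no student worse off (Gale and Sotomayor 1985).
- (D5) Raising one student's priorities never makes her worse off (Balinski and Sönmez 1999).

### 3.2. Capacity Expansion

Let $\mathcal T\subset\mathbb Z_+^{\mathcal C}$ be a finite nonempty set of feasible expansions. The main example is a budget, $\mathcal T=\{t:\sum_c t_c\le B\}$.

Assigning $s$ to $c\in\mathcal C\cup\{\emptyset\}$ costs $r_{s,c}\in[0,1]$. This cost is a function of her list and is nondecreasing along it, with $\emptyset$ last. The *rank cost* is the position of $c$ divided by $m+1$, with any penalty for $\emptyset$ that meets these conditions. The *access cost* is $1$ for $\emptyset$ and $0$ otherwise. Write $R(\mu)=\sum_s r_{s,\mu(s)}$ and

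$$\mathrm{OPT}(P,\ell)=\min\{R(\mu):\ t\in\mathcal T,\ \mu\text{ is stable for capacities }q+t\}.$$

**Definition 1 (Mechanism and error).** A mechanism maps $(P,\ell)$ to a random pair $(t',\mu)$, where $t'\in\mathbb Z_+^{\mathcal C}$ and $\mu$ is stable for $q+t'$. It has *error* $\Delta$ if, for every $P$:

1. it always satisfies $t'\le t+\Delta\mathbf 1$ for some $t\in\mathcal T$; and
2. $\mathbb E\,R(\mu)\le\mathbb E\,\mathrm{OPT}(P,\ell)+\Delta$.

**Definition 2 (Strategy-proofness).** A mechanism is strategy-proof if, for every student $s$, every true list, all lists of the others, and every school $c$ on her true list, reporting truthfully maximizes her probability of obtaining $c$ or a school she prefers.

Probabilities and expectations are over the lottery and the mechanism's own randomness. Under Definition 2, truthful reporting is a dominant strategy for every cardinal utility consistent with the true list.

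### 3.3. Main Results

**Theorem 1.** *For every market, lottery, set $\mathcal T$ and cost as above, there is a strategy-proof mechanism with error*
$$O\big(m^{9/4}K^{1/4}(n\log n)^{3/4}\big).$$

**Theorem 2.** *For all sufficiently large $n$ and all $3\le K\le n$, there is a market with four schools, at most $K$ priority groups and a budget such that, for either the rank cost or the access cost, every strategy-proof mechanism has error*
$$\Omega\Big(\max\big\{n^{3/4}(K/\log n)^{1/4},\ \sqrt{nK}\big\}\Big).$$

The implied constants are absolute.

## 4. A Strategy-Proof Mechanism

The mechanism has three parts. We first select near-optimal cutoffs in a way that one student barely affects. We then use the lottery to cancel all but a tiny part of her influence. Finally, we remove the remainder exactly.

### 4.1. Parameters

Let $N_{c,j}=1+|\{s:|g_{s,c}-j|\le1\}|$ for $0\le j<K$, and let $\sigma=\sum_{c,j}\sqrt{N_{c,j}}$. Since $n\le\sum_jN_{c,j}\le4n$, we have $\sqrt n\le\sigma\le2m\sqrt{nK}$. Set

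$$\eta=\big(4mn^2(K+2)(n+1)\big)^{-m},\qquad \delta=\frac{\eta}{18n^2},\qquad \Lambda=\ln(1/\delta).$$

We assume $m\le n$, so that $\Lambda=\Theta(m\log n)$, and we assume $\sigma\Lambda^{3/2}\le n$. Otherwise the bound in Theorem 1 is $\Omega(n)$, and we can give every student her first choice. For a sufficiently large absolute constant $C_0$, set

$$k=\Big\lceil\sqrt{n/(\sigma\Lambda^{3/2})}\Big\rceil,\qquad \gamma=\frac1k,\qquad h=\frac nk,\qquad \varepsilon=\frac{10^{-5}}{m\sigma\sqrt\Lambda},$$

$$\tau=C_0m\sqrt{n\Lambda},\qquad W=\frac{C_0k\Lambda}{\varepsilon},\qquad V=\tau+m+3W+(m+1)h.$$

Finally, let $\Delta_0=\lceil V+(m+1)h+\tau+2\rceil$. Substituting gives

$$\Delta_0=O\big(m\sqrt{n\sigma}\,\Lambda^{3/4}\big)=O\big(m^{9/4}K^{1/4}(n\log n)^{3/4}\big).\tag{1}$$

An expansion $t'$ is *admissible* if $t'\le t+2\Delta_0\mathbf 1$ for some $t\in\mathcal T$. Let $\hat q=q+\Delta_0\mathbf 1$, and let $\mu^0$ be the DA matching for $\hat q$. Planning around $\hat q$ leaves room to move enrollment in both directions.

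### 4.2. Cutoffs

We describe matchings by cutoffs, as in Azevedo and Leshno (2016). Given $z\in[0,K]^{\mathcal C}$, student $s$ is *eligible* at $c$ if $y_{s,c}\le z_c$. Let $\mu_z$ assign each student to her best listed school among those where she is eligible, or to $\emptyset$ if there is none. Let $x_s(z)$ be the unit vector indicating $\mu_z(s)$. It depends only on $z$ and on her own list and scores.

Write $D_c(z)=|\mu_z(c)|$ and $R(z)=R(\mu_z)$, and use bars for their expectations over the lottery. Let $\mathrm{dev}_P(\ell)$ be the supremum of all the differences $|D_c(z)-\bar D_c(z)|$ and $|R(z)-\bar R(z)|$. The lottery is *typical for $P$* if $\mathrm{dev}_P(\ell)\le\tau$.

The *imbalance* $v_P(z)$ is the least $v\ge0$ such that, for some $t\in\mathcal T$ and all $c$,

$$\bar D_c(z)\le\hat q_c+t_c+v,\qquad\text{and}\qquad \bar D_c(z)\ge\hat q_c-v\ \text{ if } z_c<K.$$

We call $z$ *safe* if $v_P(z)\le V+1+(m+1)h$. Replacing $P$ by $P^s$ changes each of $v_P(z)$, $\bar R(z)$ and $\mathrm{dev}_P(\ell)$ by at most $1$.

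**Lemma 1.** *For every profile $P$:*

(a) *$\Pr[\mathrm{dev}_P>\tau-1]\le\delta$, and $\Pr[\mathrm{dev}_P>\tau\mid\ell_s]\le\delta$ for every $s$.*

(b) *If $\ell$ is typical and $z$ is safe, then $D_c(z)>q_c$ whenever $z_c<K$. Moreover, $t'=(D(z)-q)^+$ is admissible and $\mu_z$ is stable for $q+t'$.*

(c) *Every matching that is stable for $\hat q+t$, with $t\in\mathcal T\cup\{0\}$, equals $\mu_z$ for some $z$ with $v_P(z)\le\mathrm{dev}_P(\ell)$.*

### 4.3. Selecting a Route

Let $G$ be the set of cutoff vectors whose coordinates are multiples of $1/n$. A *route* is a path in $[0,K]^{\mathcal C}$ made of at most $6mk$ axis-parallel legs, first nonincreasing and then nondecreasing. A *grid route* has all its vertices in $G$. The next lemma shows that any two nearly balanced plans can be connected through nearly balanced plans.

**Lemma 2.** *If $v_P(p),v_P(p')\le v$, then some route from $p$ to $p'$ has imbalance at most $v+(m+1)h$ throughout. If $p,p'\in G$, it can be taken to be a grid route.*

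Let $F_P(v)=\min\{\bar R(z):z\in G,\ v_P(z)\le v\}$, with $\min\emptyset=\infty$, and let $v_1=\tau+m+W$. One student can change $F_P(v)$ greatly by starting a long rejection chain. We therefore score $p\in G$ by the least integer $j\ge0$ such that

$$v_P(p)\le v_1+j\qquad\text{and}\qquad\bar R(p)\le F_P(v_1-j)+2j.\tag{2}$$

Call this score $a_P(p)$. Draw $p$ and $p'$ independently from $\pi_P\propto\exp(-\gamma\varepsilon a_P)$. Then draw a grid route $\omega$ from $p$ to $p'$ with probability proportional to $\exp(-\varepsilon\sup_{z\in\omega}v_P(z))$. Let $\nu_P$ be the resulting distribution of $\omega$. It does not depend on the realized lottery. A route is *good for $P$* if $v_P\le V$ throughout.

**Lemma 3.** *For every $P$ and $s$, we have $|\ln(\pi_{P^s}/\pi_P)|\le2\gamma\varepsilon$ and $|\ln(\nu_{P^s}/\nu_P)|\le6\varepsilon$. With probability at least $1-3\delta$ under $\nu_P$, the route is good and $\bar R(p)\le\mathbb E\,\mathrm{OPT}+2W+\tau+m+1$.*

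We parametrize each route by $u\in[0,1]$. It rests at $p$ until time $1/4$ and then moves. A moving cutoff $z_c\in[j,j+1]$ has speed $4\sigma/\sqrt{N_{c,j}}$. Each such interval is traversed at most twice, so the route reaches $p'$ by time $3/4$, and it rests there afterwards.

Let $f_0$ and $f_1$ be the uniform densities on $[0,1/4]$ and $[3/4,1]$, and let $f=(1-\gamma)f_0+\gamma$. Drawing $u$ from $f$ usually selects the near-optimal point $p$, and occasionally selects another point of the route.

### 4.4. Cancelling Each Student's Influence

We would like student $s$ to face a route drawn from $\nu_{P^s}$. The same effect can be obtained by keeping $\nu_P$ and changing the density of $u$. Define

$$e_s=\Big(\frac{\pi_{P^s}(p)}{\pi_P(p)}-1\Big)(f_0-f_1)+\gamma\Big(\frac{\nu_{P^s}(\omega)}{\nu_P(\omega)}-1\Big)(1-f_0).\tag{3}$$

**Lemma 4.** *We have $\int_0^1e_s=0$ and $|e_s|\le52\gamma\varepsilon$. For every $\ell_s$,*
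$$\mathbb E_{\omega\sim\nu_P}\int_0^1(f+e_s)\,x_s(\omega(u))\,du=\mathbb E_{\omega\sim\nu_{P^s}}\int_0^1f\,x_s(\omega(u))\,du.$$

Each student needs a different correction $e_s$, but stability allows only one value of $u$. The main idea is to replace $e_s$ by a function of her lottery numbers that has the same effect on her and has mean zero for everyone else. Let

$$Z_s(z)=\min\Big\{1,\ 4m\min_c|y_{s,c}-z_c|\Big\},\qquad\chi_s(z)=\frac{Z_s(z)}{\mathbb E\,Z_s(z)},$$

$$H_s(u)=\frac{d}{du}\Big[\big(1-\chi_s(\omega(u))\big)\int_0^ue_s\Big],\qquad H=\sum_sH_s.\tag{4}$$

We set $H_s=0$ where the derivative does not exist. The weight $\chi_s$ has mean one, and it vanishes wherever the assignment of $s$ can change.

**Lemma 5.** *Fix $P$, a grid route $\omega$ and a student $s$. Then:*

(a) *for every $\ell_s$, $\int H_s=0$ and $\int H_s\,x_s(\omega(u))\,du=\int e_s\,x_s(\omega(u))\,du$;*

(b) *$\mathbb E\,H_s(u)=0$ for almost every $u$;*

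(c) *$\mathbb E\big[\int(f+H)^-\,\big|\,\ell_s\big]\le\delta$.*

Part (c) holds because the corrections are independent, so their sum is small compared with the floor $\gamma$ of $f$. This leads to the following algorithm.

> **Algorithm 1. Lottery-corrected cutoffs**
>
> **Input:** A profile $P$ and a lottery $\ell$.
>
> **Output:** An admissible expansion and a matching that is stable for it.
>
> 1. Draw $\omega\sim\nu_P$.
> 2. If $\omega$ is not good or $\ell$ is not typical for $P$, return $\Delta_0\mathbf 1$ and $\mu^0$.
> 3. Otherwise, draw $u$ with density proportional to $(f+H)^+$ and set $z=\omega(u)$.
> 4. Return $(D(z)-q)^+$ and $\mu_z$.

We compare Algorithm 1 with a *reference rule* for each student $s$. This rule draws $\omega\sim\nu_{P^s}$ and $u\sim f$. If $\omega$ is good and $\ell$ is typical for $P^s$, it gives her $\mu_{\omega(u)}(s)$. Otherwise it gives her $\mu^0(s)$. Her list affects neither the case that applies nor the cutoffs, so by (D2) she cannot manipulate this rule.

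**Lemma 6.** *Conditional on $\ell_s$, let $\rho_s$ be the distribution of the assignment of $s$ under her reference rule minus its distribution under Algorithm 1. Then $\|\rho_s\|_1\le18\delta$, and $\rho_s$ is supported on $\{\mu_z(s):v_P(z)\le V+1\}$.*

The statement about the support is essential. Even the discrepancies caused by rare lotteries involve only outcomes that $s$ can obtain under typical lotteries, where they can be corrected.

### 4.5. Exact Strategy-Proofness

To remove $\rho_s$, we mix in a strategy-proof mechanism that puts some probability on each matching induced by safe cutoffs. We call it *split DA*.

Split DA draws thresholds $\tilde z$ uniformly from $[-1,K+1]^{\mathcal C}$ and $\tilde t$ uniformly from $\{0,\dots,n\}^{\mathcal C}$. It replaces $\tilde t$ by $0$ if $\tilde t$ is not admissible. Each school $c$ is split into two copies with its priority order. The regular copy has $q_c$ seats. The extra copy has $\tilde t_c$ seats and accepts only scores at most $\tilde z_c$. Students rank the regular copy immediately above the extra one. We run DA, merge the copies into a matching $\mu$, and set $t'_c=(|\mu(c)|-q_c)^+$.

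Let $\mathcal E$ be the event that $\ell$ is typical for $P$ and that any two scores at the same school differ by at least $1/(4mn^2)$.

**Lemma 7.** *Split DA is strategy-proof, and its output is stable for an admissible expansion. On $\mathcal E$, it returns each matching $\mu_z$ with $z$ safe with probability at least $\eta$. Moreover, $\Pr[\mathcal E\mid\ell_s]\ge1/2$ for every $s$.*

**Lemma 8.** *For every $\ell\in\mathcal E$ and every $s$, there is a signed measure $\xi_s$ on $\{\mu_z:z\text{ safe}\}$ with total mass zero and entries at most $9\delta$ in absolute value. Its marginal is $\rho_s$ for student $s$ and zero for every other student.*

Given $(P,\ell)$, the mechanism of Theorem 1 draws its matching from

$$(1-\gamma)\,[\text{Algorithm 1}]+\gamma\,[\text{split DA}]+(1-\gamma)\,\mathbf 1_{\mathcal E}\sum_s\frac{\xi_s}{\Pr[\mathcal E\mid\ell_s]}.\tag{5}$$

Appendix A.9 shows that (5) is a probability distribution and completes the proof.

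## 5. Lower Bound

The market in Theorem 2 has two schools competing for the budget. Let $d=2\lfloor n/12\rfloor$, $L=\min\{K-2,d\}$ and $N=\lceil d/L\rceil$, so that $N\le2n/K$. Schools $c_1,c_2,c_3$ have no seats, school $c_4$ has $n$ seats, and $B=3d$.

For $i=1,2$, there are $3d$ students who rank $c_i$ first, and each is either *low* or *high*. A low student lists $(c_i,c_4)$. A high student lists $(c_i)$ under the access cost and $(c_i,c_3,c_4)$ under the rank cost. All remaining students have empty lists.

- School $c_1$ ranks its applicants in groups $A_0,A_1,\dots,A_{L+1}$, in this order. Group $A_0$ has $d$ low students and $A_{L+1}$ has $d$ high students. The *middle* groups $A_1,\dots,A_L$ have $d$ students in total and at most $N$ each.
- School $c_2$ ranks a group of $3d/2$ low students ahead of a group of $3d/2$ high students.

Other priorities are arbitrary. Only the types of the middle students vary. The budget should go to $c_1$ if most of them are high, and to $c_2$ otherwise. Placing the cutoff of $c_1$ among the middle students is always costly, so a mechanism with error $\Delta$ does so with probability $O(\Delta/n)$.

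Appendix B shows that strategy-proofness lets the decision react to the middle students only through this event. Raising the share of high types by about $1/\sqrt{N\log n}$ raises the probability of funding $c_1$ by $O(\Delta/n)$. The decision must nevertheless reverse when that share changes by $O(\Delta/n)$. Together, these facts give $(\Delta/n)^2\sqrt{N\log n}=\Omega(1)$.

## 6. Properties of the Mechanism

**Cardinality.** For the access cost, the seats beyond the budget can be taken out of the budget itself.

**Corollary 1.** *For every budget $B$, there is a strategy-proof mechanism that never adds more than $B$ seats and leaves, in expectation, at most $O(m^{13/4}K^{1/4}(n\log n)^{3/4})$ more students unassigned than the optimal expansion.*

By Theorem 2, this is optimal up to logarithmic factors for fixed $m\ge4$ and $K\ge3$.

**Incentives.** The proof of Theorem 1 conditions on $\ell_s$. Truthful reporting therefore remains optimal for a student who sees her own lottery numbers, provided that the other students' lists do not depend on the lottery.

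The mechanism does rely on the other students' numbers being hidden. It also uses the lottery to set capacities, and its stable matching need not be student-optimal for those capacities. None of these features can be avoided.

**Proposition 1.** *For each of the following properties and all sufficiently large $n$, there is a market with at most six schools, at most four priority groups and a budget in which every strategy-proof mechanism with that property has error $\Omega(n)$ for the rank cost:*

(a) *it remains strategy-proof conditional on the entire lottery;*

(b) *given the lists, its expansion is independent of the lottery;*

(c) *it always returns the student-optimal stable matching for its expansion.*

The LP-based heuristic of Bobbio et al. (2021) has properties (b) and (c), and their exact method has property (c). Changing only their rule for placing seats therefore cannot yield a strategy-proof mechanism with sublinear error.

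**Monotonicity.** Bobbio et al. (2021) showed that optimal capacity planning can hurt a student whose priority improves. Our construction rules this out on average over the other students' lottery numbers.

**Proposition 2.** *Under mechanism (5), the distribution of a student's assignment conditional on her own lottery numbers weakly improves, in stochastic dominance, when these numbers decrease. If every $N_{c,j}$ is replaced by $n+1$, the same holds for any decrease of her scores, including a change of priority group. This variant is strategy-proof and has error $O(m^{9/4}K^{1/2}(n\log n)^{3/4})$.*

## 7. Conclusions

With a fixed number of schools and priority groups, a large market can use applications to place extra seats almost optimally while keeping exact stability and exact strategy-proofness. For fixed $m\ge4$ and $3\le K\le n$, the best worst-case error is $n^{3/4}K^{1/4}$ up to logarithmic factors. Achieving it requires capacities to respond to a lottery that students have not seen in full.

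Three questions remain open. Our lower bound does not cover one or two priority groups. We do not know the right dependence on $m$, and our bounds are not informative at the size of a typical district. Finally, it would be useful to combine the correction (4) with the integer programming methods that solve capacity planning in practice.

## Appendix A. Appendix to Section 4

### A.1. Proof of Lemma 1

(a) Consider $D_c(z)$ and $R(z)$ for $z\in G$, together with the number of scores at each school in each interval $(i/n,(i+1)/n]$. These are $e^{O(\Lambda)}$ sums of $n$ independent variables in $[0,1]$. By Hoeffding's inequality, with probability at least $1-\delta$ they are all within $\tau_0=O(\sqrt{n\Lambda})$ of their means.

Each interval contains at most one score in expectation. Rounding any $z$ up to $G$ therefore changes $\bar D_c$ and $\bar R$ by at most $m$. On the event above, it changes $D_c$ and $R$ by at most $m(1+\tau_0)$. Hence $\mathrm{dev}_P\le\tau_0+m(2+\tau_0)\le\tau-1$.

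For the conditional claim, apply this bound to $P^s$. The variable $\mathrm{dev}_{P^s}$ is independent of $\ell_s$, and $\mathrm{dev}_P\le\mathrm{dev}_{P^s}+1$.

(b) We have $v_P(z)+\tau<\Delta_0$, which gives both bounds on $D(z)$. If $s$ prefers $c$ to $\mu_z(s)$, then she is ineligible at $c$, so $z_c<K$. School $c$ then has capacity exactly $D_c(z)$ and holds only students with lower scores than hers.

(c) Set $z_c=K$ if $c$ has an empty seat. Otherwise let $z_c$ be its largest admitted score. By stability, the matching equals $\mu_z$. Also $D(z)\le\hat q+t$, and $D_c(z)\ge\hat q_c$ whenever $z_c<K$. The bound on $v_P(z)$ follows. ∎

### A.2. Proof of Lemma 2

For each school, greedily divide $[0,K]$ at multiples of $1/n$ into maximal intervals containing at most $h$ scores in expectation. This is possible because $h\ge1$. Two consecutive intervals contain more than $h$ scores in expectation, so there are fewer than $2k$ intervals. Add $p_c$ and $p'_c$ as division points, which leaves at most $3k$ intervals.

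We use only vertices whose coordinates are division points. Raising $z_c$ across all or part of one interval increases $\bar D_c$ by some $x\in[0,h]$. It weakly decreases each other demand, by at most $x$ in total.

Define the total deficit
$$\Phi(z)=\sum_{c:\,z_c<K}\big(\hat q_c-v-\bar D_c(z)\big)^+.$$
It vanishes at $p$ and $p'$. It also vanishes at their coordinatewise minimum, because lowering other schools' cutoffs cannot reduce a school's demand.

Let $b\le p\wedge p'$ be a minimal vertex with $\Phi(b)=0$. Then $\bar D_c(b)\le\hat q_c+h$ for all $c$, since otherwise $b_c>0$ and we could lower $b_c$ by one interval. It suffices to construct a nondecreasing path from $b$ to $p$, and likewise to $p'$. Each has at most $3mk$ legs.

Let $t$ witness $v_P(p)\le v$. Starting at $b$, we maintain
$$\bar D(z)\le\hat q+t+(v+h)\mathbf 1\qquad\text{and}\qquad\Phi(z)\le(m+1)h.$$
At a vertex $z\le p$ with $z\ne p$, let $A=\{c:z_c<p_c\}$. There are two cases.

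- *The term of some school $c$ in $\Phi(z)$ is at least $h$.* Then $c\in A$, because $z_c=p_c<K$ would give $\bar D_c(z)\ge\bar D_c(p)\ge\hat q_c-v$. Raise $z_c$ by one interval. Its deficit falls by at least $x$ and the others rise by at most $x$ in total, so $\Phi$ does not increase. Its demand stays at most $\hat q_c$.
- *Every term is below $h$.* Then $\Phi(z)\le mh$. A student assigned within $A$ at $z$ is also assigned within $A$ at $p$. Hence some $c\in A$ has $\bar D_c(z)\le\bar D_c(p)$. Raise $z_c$ by one interval. Both $\bar D_c$ and $\Phi$ increase by at most $h$.

In both cases the invariants hold along the whole leg. They imply that the imbalance is at most $v+(m+1)h$. ∎

### A.3. Proof of Lemma 3

We use two standard facts about a distribution proportional to $e^{-\beta a}$ on a finite set $\Omega$ (McSherry and Talwar 2007). Changing $a$ pointwise by at most $1$ changes each log-probability by at most $2\beta$. With probability at least $1-\delta$, the sampled value of $a$ exceeds its minimum by at most $(\ln|\Omega|+\Lambda)/\beta$.

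Let $P$ and $P'$ differ in one list. Then $F_P(v)\le F_{P'}(v-1)+1$ for all $v$. If $j$ satisfies (2) for $P$, then $v_{P'}(p)\le v_1+j+1$, and the expected cost of $p$ under $P'$ is at most
$$F_P(v_1-j)+2j+1\le F_{P'}(v_1-j-1)+2(j+1).$$
So $j+1$ satisfies (2) for $P'$. By symmetry, $|a_P-a_{P'}|\le1$. The score of a route also changes by at most $1$. This proves both likelihood bounds.

Next, fix a typical lottery and an optimal $t$ for it. By (D1) and (D4), DA for $\hat q+t$ costs at most $\mathrm{OPT}(P,\ell)$. Take its cutoffs from Lemma 1(c) and round them up to $G$. This shows that $F_P(\tau+m)$ is finite and at most $\mathrm{OPT}(P,\ell)+\tau+m$. Since $\delta n\le1$, averaging gives
$$F_P(\tau+m)\le\mathbb E\,\mathrm{OPT}+\tau+m+1.$$
In particular, a minimizer for $F_P(v_1)$ exists, and it has score $0$.

We have $\ln|G|=O(\Lambda)$. There are at most $(m(Kn+1))^{6mk}=e^{O(k\Lambda)}$ grid routes from a given point. By the choice of $W$, with probability at least $1-3\delta$ all three draws have scores within $W$ of their minima.

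In that case, (2) shows that both endpoints have imbalance at most $\tau+m+2W$ and that $\bar R(p)\le F_P(\tau+m)+2W$. By Lemma 2, the route has imbalance at most $\tau+m+2W+(m+1)h+W=V$. ∎

### A.4. Proof of Lemma 4

Both terms of (3) integrate to zero. Lemma 3 and the inequality $|e^x-1|\le2|x|$ for $|x|\le1$ give $|e_s|\le4\cdot4\gamma\varepsilon+3\gamma\cdot12\varepsilon=52\gamma\varepsilon$.

Let $\Psi(\omega)=\int(1-f_0)\,x_s(\omega(u))\,du$, so that $\int f\,x_s(\omega(u))\,du=x_s(p)+\gamma\Psi(\omega)$. The first term of (3) contributes
$$\mathbb E_{\nu_P}\Big[\Big(\frac{\pi_{P^s}(p)}{\pi_P(p)}-1\Big)\big(x_s(p)-x_s(p')\big)\Big]=\mathbb E_{\pi_{P^s}}x_s(p)-\mathbb E_{\pi_P}x_s(p).$$
Here the part involving $p'$ vanishes because $p'$ is independent of $p$. The second term of (3) contributes $\gamma(\mathbb E_{\nu_{P^s}}\Psi-\mathbb E_{\nu_P}\Psi)$. Adding both to $\mathbb E_{\nu_P}[x_s(p)+\gamma\Psi]$ proves the identity. ∎

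### A.5. Proof of Lemma 5

Each score is within $1/(4m)$ of a given cutoff with probability at most $1/(2m)$. Hence $\mathbb E Z_s\ge1/2$ and $0\le\chi_s\le2$. Both $Z_s$ and $\mathbb EZ_s$ are $4m$-Lipschitz in each coordinate, so $\chi_s$ is $24m$-Lipschitz in each coordinate. Write $\varphi(u)=\int_0^ue_s$ and $\chi(u)=\chi_s(\omega(u))$. Both functions are Lipschitz, and $\varphi(0)=\varphi(1)=0$.

(a) The boundary values of $\varphi$ give $\int H_s=0$. Next, $H_s-e_s=-(\varphi\chi)'$ almost everywhere. Consider a maximal open subinterval of $(0,1)$ on which $\chi>0$. There no cutoff meets a score of $s$, so $x_s(\omega(u))$ is constant. The product $\varphi\chi$ vanishes at both ends, so this interval contributes zero to $\int(\varphi\chi)'x_s(\omega(u))\,du$. The rest of $(0,1)$ is a finite union of points and intervals on which $\chi=0$, and it also contributes zero.

(b) For every $u$, we have $\mathbb E[\varphi(u)(1-\chi(u))]=0$. By Fubini's theorem, $\mathbb EH_s$ integrates to zero over every interval.

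(c) Let $\alpha=52\gamma\varepsilon$, which bounds both $|e_s|$ and $|\varphi|$. Suppose that at time $u$ the cutoff of $c$ is moving inside $[j,j+1]$. This motion affects $\chi_s$ only if $|g_{s,c}-j|\le1$. Therefore
$$|H_s(u)|\le b_s(u):=\alpha+\frac{96m\sigma\alpha}{\sqrt{N_{c,j}}}\,\mathbf 1\{|g_{s,c}-j|\le1\}.$$
When the route rests, take $b_s(u)=\alpha$. In both cases
$$\Big(\sum_sb_s(u)^2\Big)^{1/2}\le\alpha\sqrt n+96m\sigma\alpha\le97m\sigma\alpha\le b:=\frac{\gamma}{4\sqrt\Lambda}.$$

Condition on $\ell_s$. Then $|H_s(u)|\le b$, and for almost every $u$ the other terms of $H(u)$ are independent with mean zero. Since $f\ge\gamma$ and $\gamma-b\ge3b\sqrt\Lambda$, Hoeffding's inequality gives
$$\mathbb E\big[(f+H)^-(u)\mid\ell_s\big]\le\int_{\gamma-b}^\infty e^{-x^2/(2b^2)}dx\le e^{-\Lambda}=\delta.$$
Integrating over $u$ completes the proof. ∎

### A.6. Proof of Lemma 6

Condition on $\ell_s$, and let $I_s$ be the right-hand side of the identity in Lemma 4. By Lemmas 1(a) and 3, the reference rule falls back on $\mu^0$ with probability at most $4\delta$. Its distribution is therefore within $8\delta$ of $I_s$ in the $1$-norm.

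The vector $x_s(\omega(u))$ does not depend on the other students' lottery numbers. Hence Lemma 5(a) and (b) give, for each $\omega$,
$$\mathbb E\Big[\int(f+H)\,x_s(\omega(u))\,du\ \Big|\ \ell_s\Big]=\int(f+e_s)\,x_s(\omega(u))\,du.$$
By Lemma 4, the average of this vector over $\omega\sim\nu_P$ is $I_s$.

Since $\int(f+H)=1$, replacing $f+H$ by its normalized positive part changes it by at most $2\int(f+H)^-$ in the $1$-norm. By Lemma 5(c), this contributes at most $2\delta$. Step 2 of Algorithm 1 applies with probability at most $4\delta$ and contributes at most $8\delta$. Thus $\|\rho_s\|_1\le18\delta$.

It remains to identify the support. If $\mathrm{dev}_P>\tau+1$, the lottery is typical for neither $P$ nor $P^s$. Both rules then give $\mu^0(s)$, so these lotteries contribute nothing to $\rho_s$. If $\mathrm{dev}_P\le\tau+1$, Lemma 1(c) gives $\mu^0=\mu_z$ with $v_P(z)\le V+1$. A route that is good for $P$ or for $P^s$ also has $v_P\le V+1$ throughout. So both rules produce outcomes in the stated set, which depends on the lottery only through $\ell_s$. ∎

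### A.7. Proof of Lemma 7

The draws do not depend on the lists, and any misreport induces a misreport in the split market. Strategy-proofness thus follows from (D2). The expansion is admissible because $t'\le\tilde t$.

Suppose that $s$ prefers $c$ to her assignment. Then the regular copy is full of students with lower scores than hers. Every student in the extra copy also has a lower score, whether $s$ was rejected because of the threshold or because of the capacity. So the merged matching is stable for $q+t'$.

Now let $\ell\in\mathcal E$ and let $z$ be safe. With probability at least $\eta$, the thresholds $\tilde z$ define the same eligible sets as $z$, and $\tilde t=(D(z)-q)^+$. This vector is admissible by Lemma 1(b).

For these draws, fill each regular copy with the best students of $\mu_z(c)$ and place the rest in the extra copy. By Lemma 1(b), this matching is stable in the split market, and the extra copy of $c$ is nonempty whenever $z_c<K$. By (D3), that copy is also nonempty under DA. Its students are eligible and were rejected by the regular copy, so the students in the regular copy are eligible too. Thus DA assigns students only to schools where they are eligible. By (D1), each student weakly prefers her DA assignment to $\mu_z(s)$, which is her best eligible option. The output is therefore $\mu_z$.

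Finally, condition on $\ell_s$. A given pair of scores at a school is too close with probability at most $1/(2mn^2)$, and there are at most $mn^2/2$ such pairs. With Lemma 1(a), this gives $\Pr[\mathcal E\mid\ell_s]\ge3/4-\delta\ge1/2$. ∎

### A.8. Proof of Lemma 8

Let $c$ and $c'$ be outcomes in the support of $\rho_s$. By Lemma 6, they equal $\mu_z(s)$ and $\mu_{z'}(s)$ for cutoffs of imbalance at most $V+1$. By Lemma 2, a route of safe cutoffs joins $z$ to $z'$. Scores are distinct, so the matching changes by one student at a time along this route. After deleting cycles, we obtain a sequence of distinct matchings from $\mu_z$ to $\mu_{z'}$ in which consecutive matchings differ in exactly one student.

For each step at which $s$ moves, put mass $+1$ on the later matching and $-1$ on the earlier one. The resulting signed measure has total mass zero and entries in $[-1,1]$. Its marginal is zero for every other student. For $s$, it telescopes to one unit moved from $c$ to $c'$.

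The vector $\rho_s$ sums to zero, so it is a nonnegative combination of such unit moves with total weight $\|\rho_s\|_1/2\le9\delta$. Let $\xi_s$ be the same combination of the signed measures. ∎

### A.9. Proof of Theorem 1

The last term of (5) has total mass zero. On $\mathcal E$, it changes the probability of each matching $\mu_z$ with $z$ safe by at most $18n\delta=\eta/n\le\gamma\eta$. By Lemma 7, expression (5) is therefore a probability distribution. Every matching in its support is stable for an admissible expansion, which the mechanism returns with it.

Condition on $\ell_s$. By Lemma 8, the last term of (5) adds exactly $(1-\gamma)\rho_s$ to the distribution of the assignment of $s$. That distribution is thus

$$(1-\gamma)\,[\text{reference rule of }s]+\gamma\,[\text{split DA}].\tag{6}$$

This identity holds for every list that she may report. She cannot manipulate either rule, so the mechanism is strategy-proof.

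By (6) and Lemma 3, and since $\delta\le\gamma$, her assignment is within total variation distance $O(\gamma)$ of $\mu_p(s)$ with $p\sim\pi_P$. Summing over students and using Lemma 3 again gives
$$\mathbb E\,R(\mu)\le\mathbb E_{\pi_P}\bar R(p)+O(\gamma n)\le\mathbb E\,\mathrm{OPT}+O(\Delta_0).$$
The error is $O(\Delta_0)$, and (1) completes the proof. ∎

## Appendix B. Appendix to Section 5

We prove Theorem 2. Let $M=\min\{N,\sqrt{3N\ln n}\}$, $\zeta=1/(300\sqrt M)$ and $\Delta=\zeta d$. This value of $\Delta$ is at least of the order stated in the theorem. Suppose that a strategy-proof mechanism has error $\Delta$. For large $n$ we have $\sqrt d\le\Delta\le d/300$, and Appendix B.1 uses only these two bounds on $\Delta$.

### B.1. Consequences of a Small Error

Let $X$ be the number of high middle students, and let $U$ be the number of high students who receive their first choice. Spending the whole budget on the better of $c_1$ and $c_2$ yields $U^*=\max\{d+X,\,3d/2\}$.

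The access cost is a constant minus $U$. Under the rank cost, no student with a nonempty list is unassigned. The total rank is then a constant minus $U$ minus the enrollment of $c_1,c_2,c_3$. That enrollment is $3d$ in the plan above and at most $3d+3\Delta$ under the mechanism. Ranks are divided by $5$, so for both costs and every profile,
$$\mathbb E[U^*-U]\le8\Delta.\tag{7}$$

By stability, each of $c_1$ and $c_2$ admits an initial segment of its applicants in score order. Together they admit at most $3d+2\Delta\le7d/2$ students. Let $E_j$ be the event that $c_1$ admits all of $A_0,\dots,A_j$. There are three cases.

- If $E_0$ fails, then $U\le3d/2$, so $U^*-U\ge(X-d/2)^+$.
- If $E_0$ holds and $E_L$ fails, then $c_1$ admits $d+i$ students for some $0\le i<d$. At most $i$ of them are high, and $c_2$ admits at most $d-i$ high students. So $U^*-U\ge d/2$.
- If $E_L$ holds, then $c_2$ admits no high student, so $U^*-U\ge(d/2-X)^+$.

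Let $\Pi_j(\theta)$ be the probability of $E_j$ when each middle student is high with probability $\theta$, independently of the others and of the lottery. By (7) and the second case,
$$\Pi_0(\theta)\le\Pi_L(\theta)+16\zeta\qquad\text{for all }\theta.\tag{8}$$

Let $\theta_\pm=1/2\pm34\zeta$, both of which lie in $[1/4,3/4]$. By Chebyshev's inequality, $|X-\theta d|>2\Delta$ has probability at most $1/16$. By (7), event $E_0$ fails with probability at most $1/4$ at any profile with $X\ge d/2+32\Delta$. Likewise, $E_L$ holds with probability at most $1/4$ when $X\le d/2-32\Delta$. Therefore
$$\Pi_L(\theta_-)\le\tfrac5{16}\qquad\text{and}\qquad\Pi_0(\theta_+)\ge\tfrac{11}{16}.\tag{9}$$

### B.2. Consequences of Strategy-Proofness

Fix $1\le j\le L$. Let the students in $A_j$ be high independently with probability $\theta\in[1/4,3/4]$. Let the other middle students be high independently with arbitrary fixed probabilities.

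Write $T_s$ for the indicator that $s$ is high, and let $Y=\sum_{s\in A_j}(T_s-\theta)$. Let $Y^*$ be the largest absolute value of a partial sum of these terms, taken in the score order of $c_1$. Always $Y^*\le N$. Types are independent of the lottery, so Hoeffding's inequality gives $\Pr[Y^*>M]\le2Nn^{-6}$.

Let $J=E_{j-1}\setminus E_j$ and $\kappa=2n^{-4}$. Define $\psi(\theta)=\Pr[E_j]$ and $\beta(\theta)=\Pr[J]+\kappa$. Then
$$\mathbb E[Y^*\mathbf 1_J]\le M\Pr[J]+\kappa\le M\beta(\theta).$$

Both possible lists of a middle student rank $c_1$ first. By strategy-proofness, her probability of obtaining $c_1$ is the same under both, whatever the others report. Hence
$$\mathbb E\sum_{s\in A_j}(T_s-\theta)\,\mathbf 1\{\mu(s)=c_1\}=0.$$
The sum equals $Y$ on $E_j$, is a partial sum on $J$, and is zero otherwise. It follows that $|\mathbb E[Y\mathbf 1_{E_j}]|\le M\beta(\theta)$. We also have $|\mathbb E[Y\mathbf 1_J]|\le M\beta(\theta)$, since $|Y|\le Y^*$.

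For any event $E$ determined by the outcome, differentiating the product distribution gives $\frac d{d\theta}\Pr[E]=\mathbb E[Y\mathbf 1_E]/(\theta(1-\theta))$. Thus $|\psi'|\le6M\beta$ and $|\beta'|\le6M\beta$. For $0\le w\le1/(9M)$ with $\theta+w\le3/4$, Grönwall's inequality yields
$$\psi(\theta+w)\le\psi(\theta)+(e^{6Mw}-1)\beta(\theta)\le\psi(\theta)+\beta(\theta)={\Pr}_\theta[E_{j-1}]+\kappa.$$

Apply this inequality to $j=1,\dots,L$ in turn, each time raising the probability in $A_j$ from $\theta$ to $\theta+w$. Using $L\kappa\le\zeta$ and (8), we obtain
$$\Pi_L(\theta+w)\le\Pi_0(\theta)+L\kappa\le\Pi_L(\theta)+17\zeta.$$

At most $\lceil612M\zeta\rceil$ such increments lead from $\theta_-$ to $\theta_+$. By (8) and (9),
$$\tfrac38\le16\zeta+17\zeta\,(612M\zeta+1)=33\zeta+10404M\zeta^2<\tfrac14.$$
This contradiction proves Theorem 2. ∎

## Appendix C. Appendix to Section 6

### C.1. Proof of Corollary 1

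Adding $j$ seats increases the number of students assigned by DA by at most $j$. Indeed, by (D4) every student who moves prefers her new school. By stability, a school that had an empty seat therefore receives no new student. Every other school grows by at most its added seats.

Let $\Delta$ be the error bound of Theorem 1, rounded up. If $B<m\Delta$, run DA with no expansion, which loses at most $B$. Otherwise, apply Theorem 1 to the access cost with budget $B-m\Delta$. The mechanism adds at most $B$ seats. Reducing the budget raises the optimum by at most $m\Delta$, so the loss is at most $(m+1)\Delta$. ∎

### C.2. Proof of Proposition 1

For (a) and (b), use the market of Section 5 with $K=3$, so that $L=1$. Suppose that the error is $\zeta d$ with $\zeta=1/300$. Then (8) and (9) hold, and they imply $\Pi_1(\theta_+)>\Pi_0(\theta_-)$. We prove the opposite inequality.

(a) Condition on the lottery, and let $s_1,\dots,s_d$ be the middle students in score order. Let $\Pr_i$ refer to the distribution in which the first $i$ are high with probability $\theta_+$ and the rest with probability $\theta_-$. Strategy-proofness and stability give
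$${\Pr}_i[\mu(s_i)=c_1]={\Pr}_{i-1}[\mu(s_i)=c_1]\le{\Pr}_{i-1}[\mu(s_{i-1})=c_1],$$
where $s_0$ is the last student of $A_0$. Chaining these inequalities and averaging over the lottery gives $\Pi_1(\theta_+)\le\Pi_0(\theta_-)$.

(b) At a given profile, every middle student obtains $c_1$ with the same probability, namely $\mathbb E\min\{d,(t'_{c_1}-d)^+\}/d$. By strategy-proofness, no middle student's type affects this number, so it is the same for all types. It lies between the probabilities of $E_1$ and $E_0$ at every profile. Again $\Pi_1(\theta_+)\le\Pi_0(\theta_-)$.

(c) Let $d=\lfloor n/28\rfloor$ and $B=d$. School $b$ has $n$ seats. School $b'$ has no seats, and its top priority group consists of $2d$ students who list $(b',b)$. There are two districts $i=1,2$. Each has schools $a_i$ and $c_i$, with $6d$ seats apiece, and the following students.

| Set | Size | List |
|---|---|---|
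| $Y_i$ | $6d$ | $(c_i,a_i)$ |
| $I_i$ | $d$ | $(a_i,b)$ |
| $X_i$ | $4d$ | short $(a_i,c_i)$ or long $(a_i,b',c_i)$ |
| $X'_i$ | $2d$ | $(a_i,c_i)$ |

School $a_i$ ranks the groups in the order $Y_i,I_i,X_i,X'_i$. School $c_i$ ranks $X_i\cup X'_i$ ahead of $Y_i$. All remaining students have empty lists. Suppose that the error is $\Delta\le d/20$. Then fewer than $2d$ seats are added in total, so no student of $X_i$ obtains $b'$.

Call district $i$ *open* if some student of $X_i$ obtains $a_i$. In that case all $13d$ students of the district attend $a_i$ or $c_i$, which takes at least $d$ added seats. Hence at most one district is open.

In an open district, all of $X_i$ obtain $a_i$. Otherwise all of $X'_i$ attend $c_i$, which has fewer than $8d$ seats, so some student of $Y_i$ attends $a_i$. Among such students, take the one with the best score at $c_i$. Swap her with the student of $X_i$ at $c_i$ who has the best score at $a_i$. The result is stable and better for both, which contradicts student-optimality.

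The probability that district $i$ is open thus equals the probability that any given student of $X_i$ obtains her first choice. By strategy-proofness, it does not depend on the lists in $X_i$. When all lists are short, some district, say district 1, is open with probability at most $1/2$. This remains true after all of $X_1$ switch to long lists.

At that profile, measure gains in total rank relative to everyone's last choice. Adding $d$ seats to $a_1$ gains $17d$. Under the mechanism, an open district 1 gains at most $17d$ and an open district 2 gains at most $13d$. A closed district gains at most two per added seat, and $b'$ gains at most one per added seat. The expected gain is therefore at most $15d+12\Delta$. The loss in total rank is at least $2d-12\Delta>7\Delta$. Ranks are divided by $7$, so this contradicts the assumed error. ∎

### C.3. Proof of Proposition 2

By (6), it suffices to consider the reference rule of $s$ and split DA. Fix the other students' lottery numbers and the random draws of these two rules.

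In the reference rule, neither the cutoffs nor the decision to use $\mu^0$ depends on $\ell_s$. Lower scores enlarge her set of eligible schools, and they weakly improve $\mu^0(s)$ by (D5).

In split DA, each threshold can be represented by $\tilde t_c$ dummy students who list only the extra copy of $c$ and are ranked just after score $\tilde z_c$. Then (D5) applies there as well. This proves the first claim.

Now set $N_{c,j}=n+1$. The proof of Theorem 1 uses only that $N_{c,j}$ bounds the number of students with $|g_{s,c}-j|\le1$ and that $\sigma\ge\sqrt n$. It therefore still applies. With $\sigma=mK\sqrt{n+1}$, the first bound in (1) gives the stated error.

The parameters and the timing of routes no longer depend on the priority groups. Since $s$ has an empty list in $P^s$, her groups affect none of $\nu_{P^s}$, $v_{P^s}$ and $\mathrm{dev}_{P^s}$. The argument above thus covers any decrease of her scores. ∎
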